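# MATROID MATCHING: LOCAL SEARCH, SAMPLING AND COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matroid matching in an arbitrary matroid given by an independence oracle. Let $n$ be the number of pairs and $\nu$ the maximum size of a matching. We prove that local optima are shallow: for weights in $[-W,W]$, any matching can be turned into any other, one pair at a time, without falling more than $3W$ below the lighter of the two.

We deduce that the Metropolis chain on matchings, with polynomially bounded activities, mixes in $2^{O(\nu)}n^{O(1)}$ steps. Matchings can therefore be sampled and approximately counted in fixed-parameter time, although finding a maximum one takes $n^{\Omega(\nu)}$ queries for fixed $\nu$. Matchings of any size $j\le(1-\epsilon)\nu$ can be approximately counted in time $2^{O(j)}n^{O(1/\epsilon)}$.

We also prove two negative results. For blocks of four elements, fixed-parameter approximate counting is impossible in the oracle model. If bases are weighted by a Lorentzian polynomial, then the total weight of the parity bases has no FPRAS unless NP = RP.

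**Key words.** matroid, matching, local search, Markov chain, approximate counting, Lorentzian polynomial.

**AMS subject classifications.** 68W20, 68W25, 05B35, 60J10.

## 1. Introduction

Let $\mathcal M$ be a matroid whose ground set $V$ is partitioned into a set $E$ of $n$ pairs. For $S\subseteq E$, write $V(S)$ for the union of its pairs. We call $S$ a *matching* if $V(S)$ is independent, and we write $\nu\ge1$ for the largest size of a matching. This is the parity form of Lawler's matroid matching problem [14], which contains both graph matching and matroid intersection. Throughout, $\mathcal M$ is accessed only by independence queries.

Lovász [16] solved the problem for linearly represented matroids. In general, however, a maximum matching can be hidden among all $\binom n\nu$ candidates [11, 17]. Lee, Sviridenko and Vondrák [15] showed that little is lost by this, since local search gives a PTAS.

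We ask how much else local moves can discover. Can they explore the whole family of matchings and estimate its size? This requires more than a PTAS. A random walk could be trapped at an almost optimal solution, or in a large cluster of solutions with few exits. We bound both kinds of obstruction in every matroid.

**Literature overview.** Hamada and Iwata [9] showed that exchanges of $\lceil1/\epsilon\rceil$ pairs suffice for the PTAS in linear matroids. Hajiaghayi and Mittal [8] extended this to all matroids and gave a PTAS with weights. They also determined the asymptotic approximability of matroid $k$-parity. Their analysis for pairs uses an aggregation theorem of Kobayashi, Murota and Tanaka [13], and we take from them the idea of applying it here. Their interpolation between two matchings produces a random matching with prescribed marginals. We need a sequence of adjacent matchings, all of which have large weight. In graphs, such a sequence follows from the gasoline lemma, as used in [2].

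Sasaki and Hajek [21] analyzed the Metropolis chain as an approximation algorithm for graph matching. Jerrum and Sinclair [12] proved that it mixes in polynomial time. Bases of a single matroid can be counted using log-concavity [1]. Fully polynomial randomized approximation schemes (FPRAS) were recently given for common bases of two matroids [5, 19] and for perfect matchings in general graphs [20].

For linearly represented matroids and for matchoids, the decision problem is fixed-parameter tractable [16, 10], so the reduction from counting to decision in [7] is available. That route is closed for general matroids. We know of no earlier fixed-parameter counting algorithm for them.

**Our results.** Our structural result, Theorem 2.1, says that local search can reach the exact optimum from any starting point if it may temporarily lose the weight of three pairs. The loss is independent of $n$, of $\nu$ and of the distance to the optimum.

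Our main result, Theorem 3.1, bounds the mixing time of the Metropolis chain by $64^\nu$ times a polynomial. It also shows that in polynomial time the chain reaches, up to a small error, a distribution bounded by $\nu^{3\nu}$ times the stationary one. The argument of [12] encodes each state on a path by a complementary matching, which a general matroid need not provide. Instead, we apply Theorem 2.1 to weights that measure the information carried by each pair.

These bounds give fixed-parameter approximate counting (Theorem 4.1). They do not give an FPRAS for all $\nu$, and that question remains open.

Two negative results delimit the approach. Theorem 5.1 shows that the natural log-concave common generalization of common bases and perfect matchings has no FPRAS unless NP = RP. Theorem 6.1 shows unconditionally that fixed-parameter counting fails for matroid 4-parity.

The paper proceeds as follows. In §2 we bound the depth of local optima. In §3 we bound the mixing time, and in §4 we derive the counting algorithms. Log-concave weights are treated in §5 and larger blocks in §6.

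## 2. The depth of local optima

**Theorem 2.1.** *Let $X,Y$ be matchings and let $w:E\to[-W,W]$. One can pass from $X$ to $Y$ by inserting or deleting the pairs of $X\triangle Y$ one at a time, each exactly once, so that every intermediate set $Z$ is a matching with*
$$w(Z)\ge\min\{w(X),w(Y)\}-3W.$$

There are only finitely many orders of $X\triangle Y$. By perturbing $w$ and taking a limit, we may therefore assume that distinct sets of pairs have distinct weights.

Give each element half the weight of its pair. Call $A\subseteq V$ *admissible* if it is independent and $|A|$ is even. We say that $A$ *splits* a pair if it contains exactly one of its elements. We start with an exchange property.

**Lemma 2.2.** *Let $Q\subseteq E$, let $A,A'$ be admissible sets splitting no pair of $Q$, and let $a\in(A\triangle A')\setminus V(Q)$. Then there are an element $c\ne a$ of $(A\triangle A')\setminus V(Q)$ and admissible sets $B,B'$ splitting no pair of $Q$ such that*

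1. *outside $V(Q)$, the set $B$ agrees with $A\triangle\{a,c\}$ and the set $B'$ agrees with $A'\triangle\{a,c\}$;*
2. *$w(B)+w(B')\ge w(A)+w(A')$.*

*Proof.* First let $Q=\emptyset$. It suffices to find $c$ for which both $A\triangle\{a,c\}$ and $A'\triangle\{a,c\}$ are independent. By symmetry, assume $a\in A\setminus A'$.

- If $A'+a$ is dependent, its circuit contains some $c\ne a$ outside the span of $A-a$. This $c$ works.
- If $A'+a$ is independent and $|A|\le|A'|$, choose $c\in A'\setminus A$ that augments $A-a$.
- If $A'+a$ is independent and $|A|>|A'|$, then $|A|\ge|A'|+2$. Choose $c\in A$ that augments $A'+a$.

For general $Q$ we use a theorem of [13]. A *step* from $x$ toward $y$ in $\mathbb Z^U$ is a signed unit vector whose addition to $x$ decreases the $\ell_1$-distance to $y$. Let $h:\mathbb Z^U\to\mathbb R\cup\{-\infty\}$ have a finite nonempty effective domain. It is *M-concave*, in the sense of jump systems, if for all $x,y$ in its domain and every step $s$ from $x$ toward $y$, some step $t$ from $x+s$ toward $y$ satisfies
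$$h(x)+h(y)\le h(x+s+t)+h(y-s-t).$$
The aggregation theorem states that M-concavity is preserved when two coordinates are replaced by their sum, and $h$ is maximized over the ways of attaining that sum. Negating a coordinate or fixing its value also preserves M-concavity, directly from the definition.

By the first part, the function equal to $w$ on incidence vectors of admissible sets, and to $-\infty$ elsewhere, is M-concave. For each pair in $Q$, negate one of its coordinates, aggregate the two, and fix the sum to zero. The resulting M-concave function gives the maximum weight of an admissible set that splits no pair of $Q$ and has a prescribed trace outside $V(Q)$. Apply its exchange inequality to the traces of $A$ and $A'$. □

**Definition 2.3.** *Let $P\subseteq E$. An admissible set splitting no pair of $P$ is* $P$-optimal *if it has maximum weight among all such sets that agree with it outside $V(P)$. For $T\subseteq V\setminus V(P)$, let $\mathcal S_P(T)$ be the family of admissible sets that agree with $T$ outside $V(P)$ and split exactly one pair of $P$.*

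By our assumption on $w$, the maximizer in this definition is unique. The next lemma is the heart of the section. Its lower bound does not deteriorate during the induction.

**Lemma 2.4.** *Let $A,A'$ be $P$-optimal sets whose traces outside $V(P)$ are $T\triangle\{b\}$ and $T\triangle\{b'\}$, where $b\ne b'$. Let $H$ be an upper bound on the weights in $\mathcal S_P(T\triangle\{b,b'\})$. Then one can pass from $A$ to $A'$ by flipping the elements of $A\triangle A'$ two at a time, each once, so that every set strictly between the endpoints lies in $\mathcal S_P(T)$ and has weight at least*
$$L=w(A)+w(A')-H.$$

*Proof.* We use induction on $|P|$. If $P=\emptyset$, one flip suffices. If $A$ and $A'$ agree on a pair $e\in P$, apply the inductive hypothesis to $P-e$ and $T\cup(A\cap e)$. So assume that they differ on every pair of $P$.

*Choosing an intermediate set.* Take any $e\in P$ and apply Lemma 2.2 with $Q=P-e$ and $a=b$. Suppose $c=b'$. Then $B$ splits no pair of $P$, agrees with $A'$ outside $V(P)$, and differs from $A'$ on $e$. Hence $w(B)<w(A')$. Likewise $w(B')<w(A)$, a contradiction.

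Thus $c\in e$, which gives $B\in\mathcal S_P(T)$ and $B'\in\mathcal S_P(T\triangle\{b,b'\})$. It follows that $w(B)\ge L$.

Let $C$ be a *heaviest* member of $\mathcal S_P(T)$, so that $w(C)\ge L$. From now on, $e$ denotes the pair of $P$ split by $C$. Let $H_1$ and $H_2$ be the maximum weights in
$$\mathcal S_{P-e}\big((T\triangle\{b\})\cup(C\cap e)\big)\quad\text{and}\quad \mathcal S_{P-e}\big((T\triangle\{b'\})\cup(C\cap e)\big),$$
respectively, with value $-\infty$ for an empty family. We claim that
$$\max\{H_1+w(A'),\ H_2+w(A)\}\le w(C)+H.\tag{2.1}$$

*Proof of the claim.* By symmetry, assume that the first term attains the maximum and is finite. Let $D$ attain $H_1$, and let $f\in P-e$ be the pair that it splits. Apply Lemma 2.2 to $D$ and $A'$, with $Q=P-e-f$ and $a=b$. Outside $V(Q)$, these sets differ in $b$, $b'$, one element of $e$, and one element of $f$.

Suppose $c=b'$. Then $B$ belongs to the family defining $H_2$. The set $B'$ splits no pair of $P$, agrees with $A$ outside $V(P)$, and differs from $A$ on $e$. Therefore
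$$H_1+w(A')\le w(B)+w(B')<H_2+w(A),$$
contrary to our assumption.

So $c\in e\cup f$. In either case $B\in\mathcal S_P(T)$ and $B'\in\mathcal S_P(T\triangle\{b,b'\})$. By the choice of $C$, their weights sum to at most $w(C)+H$. This proves (2.1).

*The inductive step.* The sets $A,C,A'$ are all $(P-e)$-optimal. Outside $V(P-e)$, the sets $A$ and $C$ differ in $b$ and one element of $e$. Apply the inductive hypothesis to them, with $T\cup(A\cap e)$ in place of $T$. The family whose weights must be bounded is the one defining $H_1$. By (2.1), we may use the bound $w(C)+H-w(A')$. We obtain a sequence from $A$ to $C$ whose interior sets lie in $\mathcal S_P(T)$ and have weight at least
$$w(A)+w(C)-\big(w(C)+H-w(A')\big)=L.$$

In the same way we obtain a sequence from $A'$ to $C$. Reverse it and append it to the first. Since $A\triangle C$ and $C\triangle A'$ partition $A\triangle A'$, each element is flipped once. □

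*Proof of Theorem 2.1.* We use induction on $|X\triangle Y|$. Assume $X\ne Y$ and, by symmetry, $w(X)<w(Y)$. Consider only matchings $Z$ with $X\cap Y\subseteq Z\subseteq X\cup Y$. If some such $Z\ne Y$ has $w(Z)>w(X)$, concatenate the sequences from $X$ to $Z$ and from $Z$ to $Y$.

Otherwise $X$ and $Y$ are the two heaviest of these matchings. Choose $e\in X\triangle Y$ and put $P=(X\triangle Y)-e$. Then $V(X)$ and $V(Y)$ are $P$-optimal, and outside $V(P)$ they differ in the two elements of $e$.

Each set in either family of Lemma 2.4 consists of one of the matchings under consideration together with two single elements. We may therefore take $H=w(Y)+W$. The lemma gives a sequence of admissible sets of weight at least $w(X)-W$.

Discard the single elements from each set. This leaves matchings of weight at least $w(X)-2W$, and consecutive ones differ in at most two pairs. Perform these changes one at a time, deletions first. Each added intermediate set is a matching of weight at least $w(X)-3W$. Every pair of $X\triangle Y$ changes exactly once. □

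We will also need short augmentations. They are known, with a better constant [8], but they follow at once from the theorem.

**Corollary 2.5.** *Let $0<\epsilon<1$. If $X$ is a matching with $|X|\le(1-\epsilon)\nu$, then there is a matching $X'$ with $|X'|=|X|+1$ and $|X\triangle X'|\le7/\epsilon$.*

*Proof.* Let $Y$ be a maximum matching. Give weight $1$ to the pairs of $X$ and weight $1-\epsilon$ to all others, so that $w(Y)\ge w(X)$. Follow the sequence of Theorem 2.1 until the size first exceeds $|X|$. Just before that step, it has made $a$ insertions and $a$ deletions for some $a$, and $\epsilon a\le3$. □

## 3. Mixing of the Metropolis chain

Give each pair an activity $\lambda_e\in[1/\Lambda,\Lambda]$, where $\Lambda\ge1$. Put $\lambda(S)=\prod_{e\in S}\lambda_e$, and let $\lambda(\mathcal A)=\sum_{S\in\mathcal A}\lambda(S)$ for a family $\mathcal A$ of matchings. Let $\mathcal Z$ be this sum over all matchings, and let $\pi(S)=\lambda(S)/\mathcal Z$.

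From a matching $S$, the *Metropolis chain* picks $e\in E$ uniformly at random. If $S'=S\triangle\{e\}$ is a matching, it moves there with probability $\frac12\min\{1,\lambda(S')/\lambda(S)\}$. Otherwise it stays at $S$. The chain is lazy and reversible with respect to $\pi$. Let $S_t$ be its state after $t$ steps from the empty matching.

**Theorem 3.1.** *There is an absolute polynomial $p$ such that the following hold for every matroid and every $0<\delta\le1/2$.*

1. *If $t\ge64^\nu p(n,\Lambda)\ln(1/\delta)$, then the law of $S_t$ is within total variation distance $\delta$ of $\pi$.*
2. *If $1/n\le\gamma\le1/2$ and $t\ge e^{6\gamma\nu}p(n,\Lambda)\ln(1/\delta)$, then every family $\mathcal A$ of matchings satisfies*
$$\Pr[S_t\in\mathcal A]\le\gamma^{-3\nu}\pi(\mathcal A)+\delta.$$

For $\nu\ge2$, the choice $\gamma=1/\nu$ makes the time in part 2 polynomial. Both parts follow from an isoperimetric inequality. Let $\partial\mathcal A$ consist of the members of $\mathcal A$ that differ in one pair from some matching outside $\mathcal A$.

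**Lemma 3.2.** *Let $1/n\le\gamma\le1$ and $0<\pi(\mathcal A)\le\min\{1/2,\gamma^{3\nu}\}$. Then*
$$\pi(\partial\mathcal A)\ge\frac{\pi(\mathcal A)}{512\,n^{10}\Lambda^3(1+\gamma)^{3\nu}}.$$

*Proof.* Let $\mathcal B$ be the complement of $\mathcal A$. Choose sizes $j,j'$ such that the subfamilies $\mathcal A_j$ and $\mathcal B_{j'}$ of matchings of those sizes satisfy
$$\lambda(\mathcal A_j)\ge\frac{\lambda(\mathcal A)}{2n},\qquad \lambda(\mathcal B_{j'})\ge\frac{\lambda(\mathcal B)}{2n}.$$
Draw $X\in\mathcal A_j$ and $Y\in\mathcal B_{j'}$ independently, with probabilities proportional to $\lambda$.

Fix an order of $E$. List $X$ in increasing order, followed by $Y$ in increasing order, to obtain a random sequence $\zeta_1,\dots,\zeta_{j+j'}$. Let $J_X$ be its first $j$ positions and $J_Y$ the remaining ones. Let $p_i$ be the conditional probability of the realized value $\zeta_i$, given the preceding values. By the chain rule,
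$$\prod_{i\in J_X}\frac{\lambda_{\zeta_i}}{p_i}=\lambda(\mathcal A_j),\qquad \prod_{i\in J_Y}\frac{\lambda_{\zeta_i}}{p_i}=\lambda(\mathcal B_{j'}).\tag{3.1}$$

For a set $J$ of positions, define
$$F(J)=\gamma^{|J_X\setminus J|+2|J\cap J_Y|}\prod_{i\in J}\frac{\lambda_{\zeta_i}}{p_i}.$$
Let $\Xi$ be the sum of $F(J)$ over all $J$ for which the pairs $\zeta_i$, $i\in J$, are distinct and form a member of $\partial\mathcal A$. We estimate $\mathbb E\,\Xi$ from both sides.

*The upper bound.* For fixed $J$ and fixed values $z=(z_i)_{i\in J}$,
$$\mathbb E\Big[\mathbf 1\{\zeta_J=z\}\prod_{i\in J}p_i^{-1}\Big]=\sum_{\zeta:\ \zeta_J=z}\ \prod_{i\notin J}p_i\le1.\tag{3.2}$$
The sum is over sequences of positive probability. The inequality follows by summing out the positions outside $J$ from last to first. This is a pointwise form of the argument behind Shearer's lemma [6].

Fix $J$ and put $s=|J\cap J_Y|$. A given matching arises from at most $\binom\nu s$ possible values $z$. Indeed, both parts of the sequence are increasing, so it suffices to say which $s$ pairs come from $Y$. Summing (3.2) gives
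$$\mathbb E\,\Xi\le\lambda(\partial\mathcal A)\sum_r\binom\nu r\gamma^r\sum_s\binom\nu s^2\gamma^{2s}\le\lambda(\partial\mathcal A)(1+\gamma)^{3\nu}.\tag{3.3}$$

*The lower bound.* Each $\zeta_i$ has at most $n$ possible values, so $\Pr[p_i<1/(4n^2)]\le1/(4n)$. There are at most $2n$ positions. Hence, with probability at least $1/2$, every $p_i$ is at least $1/(4n^2)$. Fix such an outcome.

Build an instance with one pair for each position $i$. This pair consists of copies of the two elements of $\zeta_i$, and copies of the same element are parallel. A set $J$ is a matching of the new instance exactly when its values $\zeta_i$ are distinct and form a matching of the original one. Assign the weights
$$w_i=\ln\frac{\lambda_{\zeta_i}}{\gamma p_i}\quad(i\in J_X),\qquad w_i=\ln\frac{\gamma^2\lambda_{\zeta_i}}{p_i}\quad(i\in J_Y).$$
Then $F(J)=\gamma^je^{w(J)}$ and $|w_i|\le\ln(4n^3\Lambda)$.

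Our assumption on $\pi(\mathcal A)$ gives $\gamma^{3\nu}\lambda(\mathcal B)\ge\lambda(\mathcal A)/2$. By (3.1), both $F(J_X)$ and $F(J_Y)$ are therefore at least $\lambda(\mathcal A)/(4n)$. Theorem 2.1 supplies a sequence of matchings from $J_X$ to $J_Y$, each satisfying
$$F(J)\ge\frac{\lambda(\mathcal A)}{4n(4n^3\Lambda)^3}.$$
In the original instance this sequence starts in $\mathcal A$ and ends in $\mathcal B$, so it visits $\partial\mathcal A$. One of its terms thus contributes to $\Xi$. We conclude that
$$\mathbb E\,\Xi\ge\frac{\lambda(\mathcal A)}{512\,n^{10}\Lambda^3}.$$
Together with (3.3), this proves the lemma. □

*Proof of Theorem 3.1.* Let $K$ be the transition operator. The *conductance* of $\mathcal A$ is the probability of leaving $\mathcal A$ in one step, starting from $\pi$ conditioned on $\mathcal A$. Every allowed move has probability at least $1/(2n\Lambda)$. So each family covered by Lemma 3.2 has conductance at least
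$$\phi_\gamma=\big(1024\,n^{11}\Lambda^4(1+\gamma)^{3\nu}\big)^{-1}.$$

We use the Cheeger inequality of [22] in the following form. If $g\ge0$ and every nonempty subset of its support has conductance at least $\phi$, then $\langle g,(I-K)g\rangle\ge\frac12\phi^2\|g\|^2$ in $L^2(\pi)$. In particular, if all families of measure at most $1/2$ have conductance at least $\phi$, then the spectral gap is at least $\phi^2/2$.

Since $\pi(\emptyset)\ge(1+\Lambda)^{-n}$, part 1 follows by taking $\gamma=1$.

For part 2, let $h_t$ be the density of $S_t$ with respect to $\pi$, and let $g_t=\max\{h_t-\gamma^{-3\nu},0\}$. By Markov's inequality, the support of $g_t$ has measure at most $\gamma^{3\nu}\le1/2$. Reversibility gives $h_{t+1}=Kh_t$, and convexity then gives $0\le g_{t+1}\le Kg_t$. The spectrum of $K$ lies in $[0,1]$, so
$$\|g_{t+1}\|^2\le\langle g_t,Kg_t\rangle\le(1-\phi_\gamma^2/2)\|g_t\|^2.$$
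As $\|g_0\|^2\le(1+\Lambda)^n$, we have $\|g_t\|\le\delta$ after the stated number of steps. Finally, $\Pr[S_t\in\mathcal A]\le\gamma^{-3\nu}\pi(\mathcal A)+\|g_t\|$. □

## 4. Approximate counting

Let $m_j$ be the number of matchings of size $j$.

**Theorem 4.1.** *Given an independence oracle and $0<\delta<1$, the following can be estimated within relative error $\delta$, with probability at least $3/4$:*

1. *the partition function $\mathcal Z$, using $2^{O(\nu)}\operatorname{poly}(n,\Lambda,1/\delta)$ operations;*
2. *the number $m_j$, for given $0<\epsilon<1$ and $j\le(1-\epsilon)\nu$, using $2^{O(j)}n^{O(1/\epsilon)}\operatorname{poly}(1/\delta)$ operations.*

*Within the second bound, one can also sample a matching of size $j$ at total variation distance at most $\delta$ from uniform.*

*Proof.* The greedy algorithm determines $\nu$ within a factor of two [15], which suffices to choose the length of the chain.

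For part 1, delete the pairs one at a time. Deleting $e$ multiplies the current partition function by $\Pr_\pi[e\notin S]$. This probability is at least $1/(1+\Lambda)$, because subsets of matchings are matchings. By Theorem 3.1 and the Chernoff bound, polynomially many samples estimate all $n$ ratios within relative error $\delta/(4n)$. The product of the true ratios is $1/\mathcal Z$.

For part 2, put $R=(n+1)^{\lceil7/\epsilon\rceil}$. For each $i<j$, Corollary 2.5 maps the matchings of size $i$ to those of size $i+1$, with at most $R$ preimages each. Thus $m_i\le Rm_{i+1}$.

Truncate the matroid to rank $2j$ and give every pair activity $2R$. The new instance has matching number $j$, and its matchings of size $j$ have total probability at least $1/2$. Conditioned on this size, $\pi$ is uniform, which gives the sampler. To estimate the count, use part 1 and the identity
$$m_j=(2R)^{-j}\,\mathcal Z\,\Pr_\pi[|S|=j].\qquad\square$$

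Some restriction on $j$ is necessary. We recall the construction of [11, 17], which we also use in §6. Given more than $d$ pairs and any family $\mathcal F$ of $d$-sets of pairs, define a matroid $\mathcal M(d,\mathcal F)$ of rank $2d$. Its bases are all $2d$-element sets, except the unions of $d$-sets of pairs outside $\mathcal F$. Any two excluded sets differ in at least four elements, so this is a sparse paving matroid. Its matchings are the members of $\mathcal F$ and all sets of fewer than $d$ pairs.

Distinguishing $|\mathcal F|=1$ from $|\mathcal F|=2$ takes $\Omega(\binom nd)$ queries. Hence no fixed-parameter algorithm approximates $m_\nu$.

## 5. Log-concave weights

Let $g$ be a homogeneous multiaffine polynomial with nonnegative coefficients, whose variables are partitioned into pairs. Its *parity sum* is the sum of the coefficients of the monomials that split no pair. For the basis generating polynomial of a matroid, this counts the parity bases. Common bases of two matroids and perfect matchings of a graph are special cases.

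By [3], such a polynomial is *Lorentzian* exactly when its support is the family of bases of a matroid and each quadratic obtained by partial differentiation has at most one positive eigenvalue. This property is equivalent to strong log-concavity and is preserved by products. The *dual* of $g$ is obtained by complementing every monomial. The basis polynomial of a matroid and its dual are both Lorentzian.

In view of [5, 19, 20], one might hope for an FPRAS under these two conditions alone.

**Theorem 5.1.** *Unless NP = RP, the parity sum has no FPRAS for Lorentzian polynomials with Lorentzian duals. This holds even for explicitly given products, on disjoint sets of variables, of forms $x+y$ and copies of one fixed quartic in eight variables.*

Partition eight variables into four *ports* and two pairs $e,f$. For $a,b\in\{0,1,2\}$, put
$$c(a,b)=2^{-|a-1|-|b-1|}(5/2)^{(a-1)(b-1)},$$
and define
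$$g_0=\sum_{|T|=4}c(|T\cap e|,|T\cap f|)\prod_{v\in T}z_v.$$

**Lemma 5.2.** *The polynomial $g_0$ is Lorentzian and equals its dual.*

*Proof.* Self-duality follows from $c(a,b)=c(2-a,2-b)$. The support is that of a uniform matroid.

Let $q$ be the derivative of $g_0$ with respect to two distinct variables, of which $a$ lie in $e$ and $b$ lie in $f$. Let $s$ be the sum of the remaining port variables. Let $u$ be the sum of the remaining variables of $e$, multiplied by $c(a+1,b)/c(a,b)$, with $u=0$ if $a=2$. Define $v$ in the same way from $f$.

Whenever the entries are defined,
$$\frac{c(a,b)\,c(a+1,b+1)}{c(a+1,b)\,c(a,b+1)}=\frac52,\qquad \frac{c(0,b)\,c(2,b)}{c(1,b)^2}=\frac14.$$
Applying Cauchy–Schwarz within each of the three groups of variables gives
$$\frac{2q}{c(a,b)}\le\frac34s^2+2s(u+v)+5uv+\frac18(u^2+v^2).$$
On the hyperplane $s=-\frac43(u+v)$, the right side equals
$$-\frac{29}{24}(u^2+v^2)+\frac73uv\le0.$$
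Thus $q$ has at most one positive eigenvalue. □

*Proof of Theorem 5.1.* The eight-vertex model on a 4-regular graph sums over the orientations in which all in-degrees are even. The eight local configurations form four complementary pairs, each with its own weight. An orientation receives the product of its local weights. Cai, Liu, Lu and Yu [4] proved that if the four weights are positive and one exceeds the sum of the other three, then this partition function has no FPRAS unless NP = RP.

Given a 4-regular graph, take a copy of $g_0$ at each vertex, with one port for each incident edge. Keep its pairs $e,f$. For each edge, take a factor $x+y$ and pair $x$ and $y$ with the two ports of that edge. The product of all the factors is Lorentzian and self-dual.

A monomial splitting no pair uses exactly one port of each edge. Regard that port as the head of the edge. Now sum over the choices of $e$ and $f$ at each vertex. The local weight is

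- $c(2,2)=c(0,0)=5/8$ at in-degree zero or four;
- $c(2,0)+c(0,2)=1/5$ at in-degree two;
- zero at odd in-degree.

The parity sum is therefore the eight-vertex partition function with weights $1/5,1/5,1/5,5/8$. Since $5/8>3/5$, the theorem follows. □

The coefficients of $g_0$ are not all equal. Theorem 5.1 thus gives no hardness for unweighted bases of explicitly represented matroids.

## 6. Matroid 4-parity

In matroid $k$-parity, the ground set is partitioned into blocks of size $k$. A set of blocks is *feasible* if its union is independent. Again, $n$ denotes the number of blocks and $\nu$ the maximum size of a feasible set. The following construction arranges the matroids $\mathcal M(d,\mathcal F)$ in a grid, in the spirit of the reductions of Marx [18].

**Theorem 6.1.** *There is no function $h$ for which a randomized algorithm, using $h(\nu)n^{O(1)}$ independence queries, estimates the number of feasible sets of every matroid 4-parity instance within relative error $1/3$ with probability at least $2/3$.*

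*Proof.* Fix $t\ge2$ and let $N$ be large. Form a graph with *grid vertices* $(i,c)\in[t]^2$ and *row vertices* $r_1,\dots,r_t$. Join $(i,c)$ to $r_i$, and also to $(i+1,c)$ when $i<t$. The graph has $m<2t^2$ edges.

For each edge and each label in $[N]$, create a block consisting of one pair at each endpoint. There are $n_0=mN$ blocks. On the pairs at a vertex of degree $d$, place a matroid $\mathcal M(d,\mathcal F)$, and take the direct sum over all vertices.

At a grid vertex, $\mathcal F$ consists of the choices of one block from each incident edge, all with the same label. At the row vertices we consider two possibilities.

- In the instance $\mathcal J_0$, every row vertex has $\mathcal F=\emptyset$.
- In the instance $\mathcal J_\sigma$, where $\sigma\in[N]^t$, every row vertex allows exactly one choice. It takes label $\sigma_c$ on the edge to column $c$, for each $c$.

The instance $\mathcal J_\sigma$ has a feasible set of size $m$.

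We next count the feasible sets of size $m-s$ in $\mathcal J_0$. No vertex holds more blocks than its degree. Call a vertex *short* if it holds fewer. The total shortfall is $2s$, so at most $2s$ vertices are short. All row vertices are short, and hence $t\le2s$.

There are at most $(n_0+1)^{2s}$ choices for the short grid vertices. Each holds at most two blocks, so there are at most $(n_0+1)^{4s}$ choices for their blocks. The other grid vertices form at most $t+2s$ consecutive runs within columns, and one label determines all the blocks at a run. Every edge has a grid endpoint, so these data determine the feasible set. The count is therefore at most
$$(n_0+1)^{t+8s}\le(n_0+1)^{10s}.$$

Now replace each block by $R=4(n_0+1)^{10}$ copies, making the copies of each element parallel. Then $\mathcal J_\sigma$ has at least $R^m$ feasible sets, while $\mathcal J_0$ has at most
$$R^m\sum_{s\ge1}4^{-s}=R^m/3.$$
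An estimate within relative error $1/3$ distinguishes the two cases.

A query has different answers in $\mathcal J_0$ and $\mathcal J_\sigma$ only if its trace at some row vertex is a copy of the choice allowed by $\sigma$. For any given query, this happens for at most $t$ values of $\sigma$. Taking $\sigma$ uniformly at random shows that $\Omega(N^t/t)$ queries are needed.

For fixed $t$, the instances have $\nu<2t^2$ and $n=O(N^{11})$. The number of queries is thus $\Omega(n^{t/11})$. Since $t$ is arbitrary, the theorem follows. □

## 7. Conclusion

Weighted matroid matching has barriers of depth at most three pair weights, in every matroid. Applying this fact to information-theoretic weights yields sampling and counting algorithms in a setting where exact optimization is not fixed-parameter tractable.

Our only exponential loss is the sum over sets of positions in (3.3). We have not been able to remove it.

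**Conjecture 1.** *For every matroid, the Metropolis chain on matchings mixes in time polynomial in $n$ and $\Lambda$.*

Theorem 5.1 suggests that a proof would need more than log-concavity of the basis polynomials of the matroid and its dual. It also remains open whether fixed-parameter approximate counting is possible for matroid 3-parity, the one case between Theorems 4.1 and 6.1.
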